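\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}
\newcommand{\KL}{D_{\mathrm{KL}}}\newcommand{\kl}{\operatorname{kl}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cD}{\mathcal{D}}
\title{The Price of Approximate Universal Prediction\\in Every Environment and for the Shortest Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A predictor within $\eta$ bits of a Bayesian mixture can still fail badly when a rare environment meets a rare action. Suwandi (2026) proved that, in a universal mixture, a selected sequence of deterministic environments admits excess squared error of order $\kappa\eta2^{K(\mu)}$, where $\kappa$ measures policy coverage. The computable predictors attaining this order were tables of unrestricted size. We strengthen this theorem in its range of environments, its constant, and its predictors. For every binary-percept mixture, every environment in it, and every pair of policies, the worst-case excess is at least $c_*\Gamma\eta-2$, where $\Gamma$ is the joint occupancy coefficient and $c_*\approx0.5646$ is optimal. In the universal mixture, every computable sequence and every computable biased coin admits excess $\kappa\eta2^{K(\mu)-O(\log K(\mu))}$, and a series test determines which corrections are valid. The full order $\kappa\eta2^{K(\mu)}$ is attained by programs of length $(1+o(1))(K(\mu)+\log_2\kappa)$, which is the least possible. Finally, the shortest $\eta$-approximations at horizon $H$ have length $\log_2H+O(\log\log H)$, and each of them has error $2^{K(\mu)-O(\log K(\mu))}$ in some environment of complexity about $\log_2H$. For the shortest predictors, the exponential penalty is therefore forced.
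\end{abstract}

\section{Introduction}
An agent acts in one environment, but its predictor is trained on an average over many. If the predictor equals the Bayesian mixture, its cumulative error in each environment is at most logarithmic in the inverse prior mass \citep{solomonoff1978,hutter2003}. If it only approximates the mixture, the remaining error can collect on histories that are unlikely in training and typical in deployment. This paper asks which environments are exposed to that failure, how large it is, and which predictors exhibit it.

The answers determine how much weight a worst-case bound deserves. A failure confined to engineered environments and enormous lookup tables might be excluded by preferring simple models. A failure that also affects biased coins, or that occurs in the simplest admissible predictors, cannot be set aside in that way.

\paragraph{From selected examples to general laws.}
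\citet{liteng2026} showed that a KL budget $\eta$ against the universal mixture gives cumulative squared error $O(K(\mu)+\eta2^{K(\mu)})$, and that infinitely many deterministic environments attain this order. \citet{suwandi2026} extended both statements to interaction. Theorem~1 of that paper bounds the approximation term by $(\ln2)\Gamma\eta$, where $\Gamma$ compares deployment in the target with training under the mixture. Its main result, Theorem~2, gives excess error at least $\kappa\eta/(4C_Uw_\mu)\ge\Gamma\eta/(4C_U)$. This holds for one pair of policies and a particular sequence of deterministic targets, with prior masses $w_\mu$ and a machine constant $C_U$. Its Corollary~2 makes the predictors computable by tabulating all histories, so the number of entries is doubly exponential in $K(\mu)$. The first open problem of that paper asks whether limits on size, time, or the learning procedure change the penalty.

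\paragraph{Contributions.}
We keep the model of \citet{suwandi2026}, with binary percepts, and prove the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Every environment, with the optimal constant} (Section~\ref{sec:every}). For all mixtures, targets, and policies, the worst-case excess over finite horizons is at least $c_*\Gamma\eta-2$. The constant $c_*\approx0.5646$ is asymptotically exact for every deterministic target (Theorem~\ref{thm:every}). A linear program gives the order of the worst-case error at each fixed horizon (Proposition~\ref{prop:horizon}).
\item \emph{The uniform dependence on complexity} (Section~\ref{sec:universal}). In the universal mixture, all deterministic sequences and biased coins admit excess of order $g(K(\mu))$ if and only if $\sum_kg(k)2^{-k}<\infty$, for computable nondecreasing $g$ (Theorem~\ref{thm:universal}).
\item \emph{Witnesses of optimal length} (Section~\ref{sec:witness}). The full order $\kappa\eta2^{K(\mu)}$ is attained by programs of length $K(\mu)+\log_2\kappa$ plus a logarithmic term, and the leading term is optimal (Theorem~\ref{thm:witness}).
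\item \emph{A penalty for all shortest predictors} (Section~\ref{sec:forced}). We determine the least program length of an $\eta$-approximation up to a lower-order term. Every approximation near that length incurs the exponential penalty, up to a polynomial factor in $K(\mu)$ (Theorem~\ref{thm:forced}).
\end{enumerate}
The last two results answer the open problem for program length, up to logarithmic terms. Appendix~\ref{app:resources} treats computable time limits and learning algorithms. Under such restrictions, meeting the KL budget at horizon $H$ already takes $2^{H-O(\sqrt H)}$ bits of parameters or data.

\subsection{Related work}
\paragraph{Approximate mixture prediction.}
Lemma~2 of \citet{liteng2026} shows that, in a deterministic passive environment, predicting fair bits after a prefix of mixture probability $q$ produces error $\frac12\lfloor\eta/q\rfloor$. This is the closest predecessor of Theorem~\ref{thm:every}, which covers stochastic and interactive targets and finds the best constant. Theorem~\ref{thm:witness} reuses their fair-coin modification and their rare prefixes, in the interactive form given by \citet{suwandi2026}. Its new ingredient is a short base predictor whose description also identifies the target. Lemma~\ref{lem:local} is related to the refined Pinsker inequality of \citet{ordentlich2005}, which fixes the second argument of the divergence where we fix the first.

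\paragraph{Complexity of predictors.}
\citet{legg2006} proved that eventually predicting all sequences of complexity at most $n$ takes between $n-O(1)$ and $n+O(\log n)$ bits. He used a count of productive programs as advice and a diagonal sequence for the lower bound. Section~\ref{sec:short} follows this pattern for a different requirement, namely small KL to the whole stochastic mixture at a given horizon. Our advice consists of digits of a halting probability, an idea of \citet{chaitin1975}. The KL form of the diagonal argument is from \citet[Appendix~B]{suwandi2026}.

\paragraph{Probability and description length.}
Covering an enumerable tree by few chains is the classical way to compare decision complexity with a priori complexity \citep{uspensky1996,shen2017}. We use it in Theorem~\ref{thm:universal}. Series tests for logarithmic gaps between other complexity notions appear in \citet{andreev2017}, building on \citet{gacs1983}.

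\section{Causal setup and known bounds}\label{sec:setup}
In each round the agent picks an action from a finite set and receives a percept in $\{0,1\}$. A \emph{pair} $i=(t,h,a)$ consists of a round, the history before it, and the action taken. Let $I_H$ be the set of pairs with $t\le H$. A causal model $M$ specifies at every pair the probability $M[i]$ of percept $1$. A model and a policy $\pi$ generate a trajectory law $P_M^\pi$, and $d_M^\pi(i)$ denotes the probability of reaching $i$.

Let $\xi$ be the Bayesian mixture of a countable class with positive weights $w_\nu$ summing to one, so that $P_\xi^\pi=\sum_\nu w_\nu P_\nu^\pi$. Fix a target $\mu$ in the class, a deployment policy $\pi$, and a behavior policy $\beta$. With $0/0=0$ and $x/0=\infty$ for $x>0$, put
\[
u_i=d_\mu^\pi(i),\qquad v_i=d_\xi^\beta(i),\qquad
\Gamma=\sup_i\frac{u_i}{v_i},\qquad
\kappa=\sup_i\frac{d_\xi^\pi(i)}{v_i},\qquad B=\ln\frac1{w_\mu}.
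\]
The suprema run over all rounds, so they dominate the finite-horizon coefficients of \citet{suwandi2026}. Write $\kl(p,q)$ for the Bernoulli divergence in bits. The training divergence and the cumulative squared error at horizon $H$ are
\[
D_H^\beta(\rho)=\KL(P_\xi^\beta\Vert P_\rho^\beta)=\sum_{i\in I_H}v_i\kl(\xi[i],\rho[i]),
\qquad
S_H^\pi(\mu,\rho)=2\sum_{i\in I_H}u_i(\mu[i]-\rho[i])^2.
\]
Terms of zero occupancy are dropped. The factor two comes from summing over both percepts. Mixture domination and Pinsker's inequality give
\begin{equation}
S_H^\pi(\mu,\xi)\le(\ln2)\sum_{i\in I_H}u_i\kl(\mu[i],\xi[i])\le B.\label{eq:bayes}
\end{equation}
Theorem~1 of \citet{suwandi2026} shows that $D_H^\beta(\rho)\le\eta$ implies
\begin{equation}
S_H^\pi(\mu,\rho)\le\left(\sqrt{(\ln2)\Gamma\eta}+\sqrt B\right)^2.\label{eq:upper}
\end{equation}
Throughout, $\eta>0$. We study the worst-case excess
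\[
X(\mu)=\sup\left\{S_H^\pi(\mu,\rho)-S_H^\pi(\mu,\xi):H<\infty,\ D_H^\beta(\rho)\le\eta\right\}.
\]
Restricting $\rho$ to finite rational tables leaves $X(\mu)$ unchanged. Moving each $\rho[i]$ slightly toward $\xi[i]$ makes the constraint strict by convexity, and continuity then permits rational rounding.

\subsection{The universal mixture}
Following \citet{suwandi2026}, fix a universal machine $U$ with random bits and a causal action interface. Its programs form a computably enumerable prefix-free set. Let $\cM_U$ be the set of distinct laws sampled by programs that almost surely answer every action, for every action sequence. Let $K(\nu)$ be the least program length for $\nu$. The mixture $\xi_U$ has weights
\[
w_\nu=2^{-K(\nu)}/Z_U,\qquad Z_U=\sum_{\nu\in\cM_U}2^{-K(\nu)}\le1.
\]
In particular $B\le(\ln2)K(\mu)$. The likelihoods of any $\nu\in\cM_U$ are computable from a program for it, because they are lower semicomputable and sum to one for each action string.

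For strings and integers, $K$ is prefix complexity relative to a fixed optimal prefix machine $V$. Universality of $U$ is used in the usual sense: if a fixed algorithm turns a string $z$ into a sampler for $\nu$, then $K(\nu)\le K(z)+O(1)$. We use the coding theorem in the form $f(z)=O(2^{-K(z)})$ for every nonnegative, summable, lower semicomputable $f$ \citep{shen2017}.

A predictor $\rho$ is \emph{computable} if an algorithm approximates $\rho[i]$ to any requested precision at every pair. Its \emph{program length} $K(\rho)$ is the least complexity of a code for such an algorithm. Implicit constants may depend on $U$ and $V$, and subscripts indicate further dependence.

\section{Joint rarity in every environment}\label{sec:every}
We begin with the exchange rate between KL and squared error at a single pair. Define
\[
c_*=\max_{0<q<1}\frac{2q^2}{\log_2(1/(1-q))}.
\]
The ratio vanishes at both endpoints, and its stationary points solve $2\ln\frac1{1-q}=\frac q{1-q}$. The difference of these two sides vanishes at zero and has derivative $(1-2q)/(1-q)^2$. Hence the maximizer $q_*$ is unique and exceeds $1/2$. Numerically,
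\[
q_*\approx0.7153,\qquad c_*=4q_*(1-q_*)\ln2\approx0.5646.
\]

\begin{lemma}[Local exchange rate]\label{lem:local}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For $0\le p\le q_*$, we have $2(q_*-p)^2\ge c_*\kl(p,q_*)$.
\item For $p,q\in[0,1]$ and $\delta\in(0,1)$, we have $2q^2\le\frac{c_*}{1-\delta}\kl(p,q)+\frac{4p}\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(x)=1/(x(1-x))$. Differentiating in $q$ gives
\begin{equation}
(\ln2)\kl(p,q)=\int_p^q\frac{x-p}{x(1-x)}\,dx
=(q-p)^2\int_0^1\lambda\,\varphi\bigl(p+\lambda(q-p)\bigr)\,d\lambda.\label{eq:integral}
\end{equation}
For (i), let $G(p)$ be the last integral with $q=q_*$. It is convex in $p$ because $\varphi$ is convex. We have $G(q_*)=\varphi(q_*)/2$, and stationarity gives $G(0)=q_*^{-2}\ln\frac1{1-q_*}=\varphi(q_*)/2$. Thus $G\le\varphi(q_*)/2$ on $[0,q_*]$, which is the claim.

For (ii), put $b=p/\delta$. If $b\ge1/2$ or $q\le b$, then $2q^2\le4b$. Otherwise $p\le b<q$ and $b<1/2$. We may assume $q<1$, since the divergence is infinite at $q=1$. Restrict the first integral in \eqref{eq:integral} to $[b,q]$, where $x-p\ge(1-\delta)x$. This yields
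\[
\log_2\frac1{1-q}\le\frac{\kl(p,q)}{1-\delta}+\log_2\frac1{1-b}\le\frac{\kl(p,q)}{1-\delta}+2b.
\]
Multiply by $c_*<1$ and use the definition of $c_*$.
\end{proof}

\begin{theorem}[Joint rarity is attained in every environment]\label{thm:every}
For every countable mixture, every target $\mu$ in it, all policies $\pi,\beta$, and every $\eta>0$,
\begin{equation}
X(\mu)\ge c_*\Gamma\eta-2.\label{eq:every}
\end{equation}
In particular, $X(\mu)=\infty$ when $\Gamma=\infty$. If $\mu$ is deterministic, then also
\begin{equation}
X(\mu)\le\left(\sqrt{c_*\Gamma\eta}+2\sqrt B\right)^2.\label{eq:det}
\end{equation}
If $\mu$ emits fair bits from some round on, then \eqref{eq:every} holds with $\ln2$ in place of $c_*$.
\end{theorem}
\begin{proof}
\emph{Step 1. A large occupancy ratio persists.} Fix $0<\gamma<\Gamma$ and call a pair $i$ \emph{eligible} if $u_i>\gamma v_i$. Choose an eligible pair $i_0$. In each later round, its descendants have total $u$-mass $u_{i_0}$ and total $v$-mass $v_{i_0}$. The eligible descendants in that round therefore have $u$-mass at least
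\[
\sum_{\text{descendants }i}\max\{u_i-\gamma v_i,0\}\ge u_{i_0}-\gamma v_{i_0}>0.
\]
So, for every $t_0$, the eligible pairs after round $t_0$ have infinite total $u$-mass.

\emph{Step 2. Spending the budget.} Put $c=c_*$. At an eligible pair let $q_i=q_*$ if $\xi[i]\le1/2$, and $q_i=1-q_*$ otherwise. Set $\ell_i=2(\xi[i]-q_i)^2$. Lemma~\ref{lem:local}(i) and symmetry give
\begin{equation}
\ell_i\ge c\,\kl(\xi[i],q_i),\qquad\inf_i\ell_i>0.\label{eq:move}
\end{equation}
List the eligible pairs after $t_0$ in order of their rounds. The series $\sum u_i\ell_i$ diverges, and its terms are at most two. Hence some finite initial segment $J$ satisfies
\[
c\gamma\eta-2<A:=\sum_{i\in J}u_i\ell_i\le c\gamma\eta.
\]
Choose $H$ with $J\subseteq I_H$. Let $\rho[i]=q_i$ on $J$ and $\rho[i]=\xi[i]$ elsewhere. Eligibility and \eqref{eq:move} give $D_H^\beta(\rho)\le A/(c\gamma)\le\eta$.

\emph{Step 3. The cross term.} Let $R(t_0)$ be the sum of $2u_i(\mu[i]-\xi[i])^2$ over all pairs after round $t_0$. By \eqref{eq:bayes}, $R(t_0)\to0$. Expanding the square and applying Cauchy--Schwarz gives
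\[
S_H^\pi(\mu,\rho)-S_H^\pi(\mu,\xi)\ge A-2\sqrt{AR(t_0)}
\ge c\gamma\eta-2-2\sqrt{c\gamma\eta R(t_0)}.
\]
Letting $t_0\to\infty$ and then $\gamma\uparrow\Gamma$ proves \eqref{eq:every}.

\emph{Step 4. Eventually fair targets.} Fix $\delta\in(0,1/4)$. By \eqref{eq:bayes}, the pairs with $|\xi[i]-1/2|>\delta$ have finite total $u$-mass. Remove them from the eligible set, and use $q_i=1/2+2\delta$ at the remaining pairs. Between $\xi[i]$ and $q_i$ we have $\varphi\le4/(1-16\delta^2)$. Thus \eqref{eq:integral} gives \eqref{eq:move} with $c=(1-16\delta^2)\ln2$. Repeat Steps 2 and 3, and let $\delta\downarrow0$.

\emph{Step 5. Deterministic targets.} Assume $\Gamma<\infty$ and $D_H^\beta(\rho)\le\eta$. At a pair with $u_i>0$, let $p_i$ and $q_i$ be the probabilities that $\xi$ and $\rho$ give to the wrong percept. Since $p_i\le\ln\frac1{1-p_i}$, inequality \eqref{eq:bayes} gives $\sum u_ip_i\le B$. Lemma~\ref{lem:local}(ii) and $u_i\le\Gamma v_i$ now imply
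\[
S_H^\pi(\mu,\rho)=2\sum_{i\in I_H}u_iq_i^2\le\frac{c_*\Gamma\eta}{1-\delta}+\frac{4B}\delta.
\]
The infimum over $\delta\in(0,1)$ is the right side of \eqref{eq:det}.
\end{proof}

When $\Gamma\eta/(1+B)\to\infty$, the theorem and \eqref{eq:upper} place $X(\mu)/(\Gamma\eta)$ between $c_*-o(1)$ and $\ln2+o(1)$. These endpoints differ by a factor below $1.23$. Deterministic targets attain the lower one and eventually fair targets attain the upper one, so neither can be improved. The targets in Theorem~2 of \citet{suwandi2026} satisfy $\Gamma\ge\kappa/(C_Uw_\mu)$, so \eqref{eq:every} also implies the lower bound of that theorem.

\subsection{A fixed horizon}
Theorem~\ref{thm:every} lets the horizon grow until the budget can be spent on the cheapest pairs. At a fixed horizon, the relevant quantity is
\[
\Phi_H=\max\Bigl\{\sum_{i\in I_H}u_iz_i:\ 0\le z_i\le1,\ \sum_{i\in I_H}v_iz_i\le\eta\Bigr\}.
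\]

\begin{proposition}[Worst-case error at each horizon]\label{prop:horizon}
For every instance and every $H$,
\[
\max\left\{S_H^\pi(\mu,\xi),\frac{\Phi_H-1}8\right\}
\le\sup_{D_H^\beta(\rho)\le\eta}S_H^\pi(\mu,\rho)
\le2S_H^\pi(\mu,\xi)+4\Phi_H.
\]
\end{proposition}
\begin{proof}
If $D_H^\beta(\rho)\le\eta$, Pinsker's inequality makes $z_i=(\xi[i]-\rho[i])^2$ feasible. The upper bound follows from $(x+y)^2\le2x^2+2y^2$.

The choice $\rho=\xi$ gives the first lower bound. For the second, take an optimal vertex $z$, which has at most one fractional coordinate. The set $J=\{i:z_i=1\}$ has $u$-mass at least $\Phi_H-1$ and $v$-mass at most $\eta$. For $i\in J$, both predictions $\xi[i]/2$ and $(1+\xi[i])/2$ cost at most one bit of local KL. One of them is at distance at least $1/4$ from $\mu[i]$. Use that prediction on $J$ and use $\xi$ elsewhere.
\end{proof}

By linear programming duality, $\Phi_H=\min_{c\ge0}\{c\eta+\sum_{i\in I_H}\max(u_i-cv_i,0)\}$. The upper bound is thus, up to constants, the clipped bound of \citet[Appendix~A.2]{suwandi2026}. The lower bound shows that it is tight in every instance, up to absolute multiplicative and additive constants.

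\subsection{All sequences and coins in the universal mixture}\label{sec:universal}
From now on $\xi=\xi_U$. In this subsection and in Section~\ref{sec:witness} we fix two policies using distinct actions $r$ and $s$. Deployment always plays $r$. Behavior plays $r$ forever with probability $\epsilon\in(0,1]$, and plays $s$ forever otherwise. Then $\kappa=1/\epsilon$.

Let $Q$ be the law of the percepts under $\xi_U$ and the constant action $r$. If $\mu$ ignores actions and $\mu(y)$ is its probability of the prefix $y$, then
\begin{equation}
\Gamma=\kappa\,\Gamma_0(\mu),\qquad\Gamma_0(\mu)=\sup_y\frac{\mu(y)}{Q(y)}.\label{eq:gamma0}
\end{equation}
Complexity alone gives no growing lower bound on $\Gamma_0$. An environment with one biased bit followed by fair bits has bounded $\Gamma_0$, however complex its bias is. We therefore consider targets that reveal their description. Let $\cD$ consist of all members of $\cM_U$ that ignore actions and are either deterministic or i.i.d.

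\begin{theorem}[Uniform dependence on complexity]\label{thm:universal}
Fix $\epsilon\in(0,1]$ and $\eta>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item There is $c_U>0$, depending only on the machines, such that every $\mu\in\cD$ with $k=K(\mu)$ satisfies
\[
X(\mu)\ge c_U\,\kappa\eta\,2^{k-K(k)}-2.
\]
\item For deterministic $\mu\in\cD$ with output sequence $x$, as $K(\mu)\to\infty$,
\[
X(\mu)=(c_*+o(1))\,\frac{\kappa\eta}{Q(\{x\})}.
\]
\item Let $g$ be a computable nondecreasing function with positive integer values. Then
\[
\liminf_{\mu\in\cD,\ K(\mu)\to\infty}\frac{X(\mu)}{g(K(\mu))}>0
\quad\Longleftrightarrow\quad\sum_kg(k)2^{-k}<\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1. Decoding the target.} A decoder is an algorithm that reads percepts and appends bits to an output. We exhibit three decoders with the following property. For each $\mu\in\cD$, one of them prints a fixed infinite sequence $x$ with $\mu$-probability at least $1/2$, and a program for $x$ effectively gives a sampler for $\mu$.

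For deterministic targets, copy the input. For a coin of bias $\theta$, form at each time $l^3$ the interval of radius $1/l$ around the empirical frequency. By Hoeffding's inequality, all these intervals contain $\theta$ with probability at least $1-\sum_{l\ge1}2e^{-2l}>1/2$. For $b\in\{0,1/3\}$, a decoder prints the binary digits of $(\theta+b)/2$ as the intersection of the intervals so far determines them. It stops if the intersection becomes empty. For at least one choice of $b$ this number is not dyadic, so all its digits are printed when the intervals are correct. The digits compute $\theta$ and hence give a sampler.

\emph{Step 2. A tree with few leaves.} Fix the decoder and the sequence $x$ for $\mu$. Let $W(z)$ be the sum over programs $p$ of $2^{-|p|}$ times the probability that the decoder's output begins with $z$, when it reads the percepts of $p$ under the constant action $r$. The function $W$ is lower semicomputable and does not increase when $z$ is extended. Its sum over any prefix-free set is at most one.

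The event that the output begins with $z$ is a disjoint union of percept cylinders. By \eqref{eq:gamma0}, every prefix $z$ of $x$ therefore has $W(z)\ge Z_U/(2\Gamma_0(\mu))$. Let $n$ be the least integer with $2^{-n}<Z_U/(2\Gamma_0(\mu))$. The tree $\{z:W(z)>2^{-n}\}$ is enumerable from $n$ and contains every prefix of $x$. Each of its finite subtrees has fewer than $2^n$ leaves.

Enumerate this tree with parents before children, and give the root label $1$. The first enumerated child of a node inherits its label, and a second child receives the next unused label. The number of labels always equals the number of leaves, so it stays below $2^n$. Nodes with a common label form a chain. Along $x$ the labels are nondecreasing, and hence eventually constant. Thus $n$ and one $n$-bit label suffice to print $x$, and
\[
k\le n+K(n)+O(1).
\]

\emph{Step 3. Parts (i) and (ii).} Put $d=k-K(k)-n$. If $d\ge1$, then $d$ and a shortest program for $k$ determine $n$, so $K(n)\le K(k)+2\log_2d+O(1)$. Step 2 then gives $d\le2\log_2d+O(1)$. Hence $d\le O(1)$ in all cases. Since $2^n\le4\Gamma_0(\mu)/Z_U$,
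\begin{equation}
\Gamma_0(\mu)=\Omega\bigl(2^{k-K(k)}\bigr).\label{eq:gammalower}
\end{equation}
Part (i) follows from \eqref{eq:every}. Also $B\le k=o(\Gamma_0(\mu))$ as $k\to\infty$. For deterministic targets $\Gamma_0(\mu)=1/Q(\{x\})$, so \eqref{eq:every} and \eqref{eq:det} prove (ii).

\emph{Step 4. The series test.} If the series converges, the coding theorem gives $g(k)=O(2^{k-K(k)})$, and (i) applies.

Suppose it diverges. Let $N(k)$ count the $U$-programs of length at most $k$. Kraft's inequality gives $\sum_k(N(k)+1)2^{-k}<\infty$. So for each integer $d\ge1$ there is a least $k_d$ with
\[
d^3(N(k_d)+1)\le g(k_d).
\]
Define $k_{d,t}$ in the same way, counting only programs enumerated within $t$ steps. It is computable, nondecreasing in $t$, and eventually equal to $k_d$. The integers $b_t=\lceil\log_2(g(k_{d,t})/d^3)\rceil$ therefore increase to a limit $b$ with
\[
N(k_d)<2^b<2g(k_d)/d^3.
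\]
In round $t$, let $\nu_d$ emit a fresh fair bit if it has so far emitted fewer than $b_t$ fair bits, and let it emit $0$ otherwise. This environment is computable from $d$, so $w_{\nu_d}=\Omega(d^{-2})$. It is uniform on $2^b$ eventually zero sequences. By counting, one of them defines a deterministic $\mu_d\in\cD$ with $K(\mu_d)>k_d$. Consequently,
\[
1\le\Gamma_0(\mu_d)\le\frac{2^b}{w_{\nu_d}}=O\!\left(\frac{g(K(\mu_d))}d\right).
\]
This forces $K(\mu_d)\to\infty$, and (ii) gives $X(\mu_d)/g(K(\mu_d))\to0$.
\end{proof}

For example, the order $2^k/(k\log^2k)$ is a valid lower bound throughout $\cD$, whereas $2^k/(k\log k)$ is not. The upper bound $\kappa\eta2^{K(\mu)}$ is thus nearly attained by every sequence and coin. It is too large by more than a factor $K(\mu)$ for infinitely many sequences.

\section{From computable predictors to shortest predictors}\label{sec:short}
The predictors above copy $\xi_U$ at almost every pair. To shorten them we need a compact approximation of $\xi_U$ itself. A program left out of the approximation costs at most about $H$ bits times its prior mass. It therefore suffices to locate all but $O(\eta/H)$ of the mass, and this takes about $\log_2H$ bits of advice.

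\begin{lemma}[A short approximation for all policies]\label{lem:advice}
For every $\eta>0$ and integer $j\ge1$ there is a string $\alpha$ with $K(\alpha)\le j+K(j)+O_\eta(1)$, from which a fixed algorithm computes
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item the list of all strings of complexity at most $j$, together with their complexities, and
\item a code for a computable predictor $\rho_0$ with $D_H^\beta(\rho_0)\le\eta$ for every policy $\beta$ and every $H\le2^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $D_H^\beta$ is nondecreasing in $H$, take $H=2^j$.

\emph{Step 1. Choices depending only on $\eta$.} Choose a rational $\gamma\in(0,1/4)$, then a nonempty finite set $\cM_0\subset\cM_U$ whose complement has prior mass $\delta$, and an integer $b\ge0$, such that
\begin{equation}
\log_2\frac1{1-4\gamma}\le\frac\eta3,\qquad
\delta\log_2\frac1{\gamma Z_U}\le\frac\eta3,\qquad
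\frac{2^{-b}}{Z_U}\left(1+\log_2\frac1\gamma\right)\le\frac\eta3.\label{eq:choices}
\end{equation}
On $\cM_0$ choose rational weights $w'_\nu\ge(1-4\gamma)w_\nu$ summing to $1-3\gamma$. Programs for $\cM_0$, these weights, $\gamma$, and $b$ take $O_\eta(1)$ bits. Put $n=j+b$.

\emph{Step 2. The advice.} Call a program $p$ \emph{certified at time $T$} if, for every action string of length $H$, it emits $H$ percepts within $T$ steps with probability at least $1-2^{-H}$. This condition is decidable. Hence the set $\mathcal G$ of programs certified at some time is enumerable from $j$. It contains every program for a member of $\cM_U$, because there are finitely many action strings of length $H$. Let
\[
\omega=\sum_{p\in\mathcal G}2^{-|p|}+\sum_{p:\,V(p)\text{ halts}}2^{-|p|}\in(0,2],
\qquad A=\lceil2^n\omega\rceil-1<2^{n+1}.
\]
The string $\alpha$ encodes the data of Step 1, the integer $j$, and $A$ written in $n+1$ bits. It has the stated complexity.

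Enumerate both sums until their total exceeds $A2^{-n}$. This terminates, and the weight still missing is less than $2^{-n}$. Every halting $V$-program of length at most $n$ has then appeared, which proves (i). We also obtain a finite set $F\subseteq\mathcal G$ with certification times $T_p$, such that $\mathcal G\setminus F$ has weight less than $2^{-n}$.

\emph{Step 3. The predictor.} For $p\in F$, let $\widetilde\nu_p$ run $p$ for $T_p$ steps in total and answer $0$ once these steps are used up. Let $\lambda$ be the fair-coin environment. Identifying environments with their likelihood functions, define
\[
\sigma=\sum_{p\in F}2^{-|p|}\widetilde\nu_p+\Bigl(1-\sum_{p\in F}2^{-|p|}\Bigr)\lambda,
\]
\[
\rho_1=\sum_{\nu\in\cM_0}w'_\nu\nu,\qquad\rho_2=\gamma(\sigma+\lambda),\qquad\rho_3=\gamma\lambda,
\qquad\rho_0=\rho_1+\rho_2+\rho_3.
\]
The weights in $\rho_0$ sum to one. Its likelihoods are computable from $\alpha$ and bounded below by $\gamma\lambda$, so its conditionals are computable as well.

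\emph{Step 4. The divergence.} Fix a shortest program $p_\nu$ for each $\nu\in\cM_U$. Split the weighted sum defining the mixture as $\xi_U=\xi_1+\xi_2+\xi_3$. The first part contains $\cM_0$, the second contains the other laws with $p_\nu\in F$, and the third contains the rest. Their prior masses are at most $1$, $\delta$, and $2^{-n}/Z_U$.

On trajectories of length $H$ we have $\lambda=2^{-H}$. Certification thus gives $\nu\le\widetilde\nu_{p_\nu}+\lambda$ whenever $p_\nu\in F$. It follows that, on these trajectories,
\[
\xi_1\le\frac{\rho_1}{1-4\gamma},\qquad
\xi_2\le\frac{\rho_2}{\gamma Z_U},\qquad
\xi_3\le1=\frac{2^H}\gamma\rho_3.
\]
The log-sum inequality gives $\xi_U\log_2(\xi_U/\rho_0)\le\sum_{l=1}^3\xi_l\log_2(\xi_l/\rho_l)$. Multiply by the product of the action probabilities under $\beta$, and sum over trajectories. Each $\xi_l$ then sums to its prior mass, so
\[
D_H^\beta(\rho_0)\le\log_2\frac1{1-4\gamma}+\delta\log_2\frac1{\gamma Z_U}
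+\frac{2^{-n}}{Z_U}\left(H+\log_2\frac1\gamma\right)\le\eta
\]
by \eqref{eq:choices}. The construction does not depend on $\beta$.
\end{proof}

The converse uses the diagonal argument of \citet{legg2006} and \citet[Appendix~B]{suwandi2026}. We need it with actions and with its dependence on $K(\rho)$.

\begin{lemma}[Diagonal environment]\label{lem:diagonal}
For every computable $\rho$ there is a deterministic $\mu\in\cM_U$ with $K(\mu)\le K(\rho)+O(1)$ such that $S_H^\pi(\mu,\rho)\ge9H/32$ for all $H$ and $\pi$. If $D_H^\beta(\rho)\le\eta$ for some $\beta$, then $K(\mu)\ge\log_2H-O_\eta(1)$, and hence $K(\rho)\ge\log_2H-O_\eta(1)$.
\end{lemma}
\begin{proof}
At each pair, let $\mu$ compute a rational estimate of $\rho[i]$ within $1/8$. It emits $1$ if the estimate is at most $1/2$, and $0$ otherwise. The emitted percept has $\rho$-probability at most $5/8$, so each round contributes error at least $2(3/8)^2$.

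Let $E$ be the event that all $H$ percepts agree with the responses of $\mu$. Then $P_\xi^\beta(E)\ge2^{-K(\mu)}$ and $P_\rho^\beta(E)\le(5/8)^H$. Data processing and the bound $\kl(p,q)\ge p\log_2(1/q)-1$ give $\eta+1\ge2^{-K(\mu)}H\log_2(8/5)$.
\end{proof}

\subsection{Witnesses of optimal length}\label{sec:witness}
We return to the policies of Section~\ref{sec:universal}. Storing an arbitrary target next to the advice could double the program length. We avoid this by choosing a target that the advice already describes.

\begin{theorem}[The full penalty with shortest possible programs]\label{thm:witness}
There are a constant $C\ge1$ and deterministic environments $\mu_m\in\cM_U$ with $K(\mu_m)\to\infty$ such that the following holds. Fix $\eta>0$, let $m$ be large enough in terms of $\eta$, and let $\epsilon\in(0,1]$ be arbitrary. Put $\ell=K(\mu_m)+\log_2\kappa$. Then some horizon $H$ and computable predictor $\rho$ satisfy $D_H^\beta(\rho)\le\eta$,
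\begin{equation}
S_H^\pi(\mu_m,\rho)-S_H^\pi(\mu_m,\xi_U)\ge\frac{\kappa\eta\,2^{K(\mu_m)}}{8C},\label{eq:witness}
\end{equation}
and
\[
K(\rho)\le\ell+4\log_2\ell+O_\eta(1).
\]
Conversely, every computable $\rho$ that meets the KL budget and \eqref{eq:witness} at some horizon has $K(\rho)\ge\ell-O_\eta(1)$. The converse holds with any $\mu\in\cM_U$ in place of $\mu_m$.
\end{theorem}
\begin{proof}
\emph{Step 1. Targets.} As in \citet{liteng2026} and \citet{suwandi2026}, use the decidable prefix-free set $\mathcal C=\bigcup_{m\ge1}\mathcal C_m$, where $\mathcal C_m=\{1^m0z:z\in\{0,1\}^m\}$. Let $y_m$ be the lexicographically first string in $\mathcal C_m$ with $K(y_m)\ge m$. It exists by counting. Let $\mu_m$ emit $y_m$ followed by zeros.

Take $W$ from the proof of Theorem~\ref{thm:universal} with the copying decoder. It dominates $Z_UQ$ and is summable on $\mathcal C$. The coding theorem gives
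\[
2^{-K(\mu_m)}\le Q(y_m)=O(2^{-K(y_m)}).
\]
Since also $K(\mu_m)\le K(y_m)+O(1)$, there is $C\ge1$ with
\begin{equation}
Q(y_m)\le C2^{-K(\mu_m)},\qquad m\le K(\mu_m)+O(1).\label{eq:rare}
\end{equation}

\emph{Step 2. The predictor and its length.} Set
\[
N=\lfloor\eta2^\ell/(2C)\rfloor,\qquad H=2m+1+N,\qquad j=\max\{m,\lceil\log_2H\rceil\}.
\]
By \eqref{eq:rare}, $j\le\ell+O_\eta(1)$. Apply Lemma~\ref{lem:advice} with budget $\eta/2$ to obtain $\alpha$ and $\rho_0$. Let $\rho$ predict a fair bit whenever the observed percepts begin with $y_m$ and the current action is $r$. At other pairs let it follow $\rho_0$. By Lemma~\ref{lem:advice}(i), the string $y_m$ is computable from $\alpha$ and $m$. Therefore
\[
K(\rho)\le j+K(j)+K(m)+O_\eta(1)\le\ell+4\log_2\ell+O_\eta(1).
\]

\emph{Step 3. Budget and error.} In each of the last $N$ rounds, the modified pairs have total training occupancy $\epsilon Q(y_m)\le C2^{-\ell}$. Their local KL is at most one bit. Thus $D_H^\beta(\rho)\le\eta/2+NC2^{-\ell}\le\eta$.

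Under $\mu_m$ and $\pi$, each of these rounds contributes error $1/2$. By \eqref{eq:bayes}, the excess is at least
\[
\frac N2-(\ln2)K(\mu_m)\ge\frac{\eta2^\ell}{4C}-\frac12-\ell.
\]
Because $\ell\ge m-O(1)$, this is at least $\eta2^\ell/(8C)$ for large $m$, uniformly in $\epsilon$.

\emph{Step 4. The converse.} Squared error is at most $2H$, so \eqref{eq:witness} requires $H\ge\eta2^\ell/(16C)$. Lemma~\ref{lem:diagonal} then gives $K(\rho)\ge\ell-O_\eta(1)$.
\end{proof}

The theorem also holds for the policies of \citet[Theorem~2]{suwandi2026}. Those policies play $s$ until the percepts form a string in $\mathcal C$, and then behave like ours. The only change in the proof is to define $Q$ and $W$ under the action $s$.

\subsection{The shortest predictors cannot avoid the penalty}\label{sec:forced}
All lower bounds so far choose an unfavorable predictor. The next one holds for every predictor that is short enough. For any behavior policy, define
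\[
L^\beta(H,\eta)=\min\{K(\rho):\rho\text{ computable},\ D_H^\beta(\rho)\le\eta\}.
\]

\begin{theorem}[Minimal length forces the penalty]\label{thm:forced}
Fix $\eta>0$. Let $\beta$ be any policy, $H\ge2$, and $j=\lceil\log_2H\rceil$. Then
\begin{equation}
j-O_\eta(1)\le L^\beta(H,\eta)\le j+K(j)+O_\eta(1).\label{eq:length}
\end{equation}
For every computable $\rho$ with $D_H^\beta(\rho)\le\eta$ and $K(\rho)\le L^\beta(H,\eta)+d$, there is a deterministic $\mu\in\cM_U$ with $K(\mu)\ge j-O_\eta(1)$ such that every policy $\pi$ satisfies
\begin{equation}
S_H^\pi(\mu,\rho)-S_H^\pi(\mu,\xi_U)\ge c_\eta\,2^{K(\mu)-K(j)-d}-(\ln2)K(\mu).\label{eq:forced}
\end{equation}
Here $c_\eta>0$ depends only on $\eta$ and the machines, and $2^{K(j)}=O_\eta(K(\mu)^2)$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:advice} and~\ref{lem:diagonal} give \eqref{eq:length}. Let $\mu$ be the diagonal environment of $\rho$. Lemma~\ref{lem:diagonal} and \eqref{eq:length} imply
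\[
j-O_\eta(1)\le K(\mu)\le j+K(j)+d+O_\eta(1).
\]
Since $H>2^{j-1}$, the right inequality gives $9H/32\ge c_\eta2^{K(\mu)-K(j)-d}$. Subtracting the bound \eqref{eq:bayes} proves \eqref{eq:forced}. The left inequality and $K(j)\le2\log_2j+O(1)$ give the last assertion.
\end{proof}

The policy factor $\kappa$ is absent from \eqref{eq:forced}. The predictor of Lemma~\ref{lem:advice} is within $K(j)+O_\eta(1)$ bits of minimal length and meets the budget under every policy. Applying \eqref{eq:upper} with $\beta=\pi$ bounds its error by $O(K(\mu)+\eta2^{K(\mu)})$, whatever the coverage. At this length, a good predictor can avoid the cost of policy rarity, but every predictor pays nearly the full cost of task rarity.

\section{Implications for learned agents}
\paragraph{Coverage.}
By Theorem~\ref{thm:every}, a guarantee that uses only the KL budget and holds at all horizons must allow excess error $c_*\Gamma\eta-2$. No other property of the target or the policies can improve it. A single poorly covered pair is enough, because its descendants inherit the imbalance. For short deployments, Proposition~\ref{prop:horizon} gives the smaller quantity that applies.

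\paragraph{Simplicity.}
Selecting the shortest model that meets a population loss target does not make the selected model robust on rare tasks. Theorem~\ref{thm:forced} shows that this model errs in every round of some environment in which the mixture has total error $O_\eta(\log H)$.

\paragraph{Computation.}
Step 3 of Theorem~\ref{thm:witness} works with any base predictor that meets the budget $\eta/2$. The modification stores $2m+1$ bits and adds one prefix comparison. A resource class that allows this modification and contains such a base predictor therefore contains a witness for the full penalty.

\section{Scope, limitations, and open problems}
\paragraph{Loss and alphabet.}
The constant $c_*$ is specific to squared error and binary percepts. We do not improve the planning or deferral bounds of \citet{suwandi2026}. As in that paper, all models are normalized and the KL budget is a population assumption.

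\paragraph{Nonuniform advice.}
Lemma~\ref{lem:advice} shows that short predictors exist but gives no procedure for finding them. We give no effective bound on its $O_\eta(1)$ term. By Appendix~\ref{app:resources}, the running times of these predictors admit no common computable bound.

\paragraph{Open problems.}
The gap $K(j)$ in \eqref{eq:length} causes the polynomial loss in \eqref{eq:forced}, and we do not know whether that loss is necessary. It also remains to find which stochastic families beyond $\cD$ satisfy \eqref{eq:gammalower}. Finally, a mixture of time-bounded environments may behave differently, since it need not contain the diagonal environment of a given predictor.

\section{Conclusion}
The joint occupancy coefficient gives the worst-case cost of approximation in every environment, with a leading constant between $c_*$ and $\ln2$. In the universal mixture this cost is exponential in complexity for every computable sequence and coin. Programs of essentially minimal length attain the full product of task and policy rarity, and every shortest approximation incurs the task penalty up to a polynomial factor.

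\appendix
\section{A finite-horizon resource obstruction}\label{app:resources}
Call a family $(\rho_\theta)_{\theta\in\{0,1\}^*}$ an \emph{architecture} if one algorithm approximates $\rho_\theta[i]$ to any precision and halts for every $\theta$ and $i$. Programs stopped at a computable time limit form an architecture, if an invalid or missing answer is read as $1/2$. So does a deterministic learning algorithm that returns a computable predictor on every data set $\theta$. The following proof places the counting argument of \citet{shannon1949} inside a single computable environment.

\begin{proposition}[Architectures need exponential size]\label{prop:architecture}
For every architecture, every policy $\beta$ with uniformly computable probabilities, and every $\eta>0$, there is a constant $C$ such that, for all $H$ and $\theta$,
\[
D_H^\beta(\rho_\theta)\le\eta\quad\Longrightarrow\quad|\theta|+1\ge2^{H-C\sqrt H}.
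\]
\end{proposition}
\begin{proof}
We build an environment $\nu$ that ignores actions and emits fair bits in all rounds that are not squares. In round $l^2$ it emits $f_l(z)$, where $z$ is the string of the $l^2-l$ fair bits emitted so far. Let $n_l=2^{l^2-l}$.

Suppose $f_1,\ldots,f_{l-1}$ are defined. For each $\theta$ and $z$, consider the conditional mean, given $z$, of the prediction of $\rho_\theta$ in round $l^2$ under $\nu$ and $\beta$. It is a finite sum of products of computable numbers. Compute a rational estimate within $1/8$, and let $b_\theta(z)$ indicate whether the estimate exceeds $1/2$.

Fewer than $2^{n_l/8}$ strings $\theta$ have $|\theta|+1\le n_l/8$. By Hoeffding's inequality, a random Boolean function differs from a given $b_\theta$ on fewer than $n_l/4$ inputs with probability at most $e^{-n_l/8}$. Hence some function differs from each of these $b_\theta$ on at least a quarter of its inputs. Let $f_l$ be the first such function found by exhaustive search. The construction is effective, so $\nu\in\cM_U$.

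If $f_l(z)\ne b_\theta(z)$, the mean prediction is at distance at least $3/8$ from the percept. By Jensen's inequality, round $l^2$ contributes at least $\frac14\cdot2(3/8)^2=9/128$ to $S_H^\beta(\nu,\rho_\theta)$ whenever $l^2\le H$ and $|\theta|+1\le n_l/8$.

Now assume $D_H^\beta(\rho_\theta)\le\eta$. With $\pi=\beta$ we have $\Gamma\le1/w_\nu$. So \eqref{eq:upper} bounds $S_H^\beta(\nu,\rho_\theta)$ by a constant $B'$ independent of $H$ and $\theta$. Fix an integer $R>128B'/9$ and put $l=\lfloor\sqrt H\rfloor-R$. If $l\ge1$ and $|\theta|+1\le n_l/8$, all square rounds from $l^2$ through $H$ contribute, and their total exceeds $B'$. Thus, whenever $l\ge1$,
\[
|\theta|+1>2^{l^2-l-3}\ge2^{H-C\sqrt H}
\]
for a suitable $C$. Increasing $C$ covers the finitely many horizons with $l<1$.
\end{proof}

For the behavior policy of Section~\ref{sec:universal}, the leading term of the exponent is optimal. Only $O(2^H)$ pairs have positive training occupancy. At each of them, store a multiple of $1/M$ lying between $(1-1/M)\xi_U[i]$ and $(1-1/M)\xi_U[i]+1/M$. The divergence is then at most $H\log_2\frac M{M-1}$. An integer $M=O_\eta(H)$ meets the budget, so a table of $O_\eta(2^H\log(H+1))$ bits suffices.

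\end{document}
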